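# An Exact Depth–Loss Tradeoff for Sparse PCA by Transformers with Matrix–Vector Access

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Chen and Wen construct Transformers that emulate the Truncated Power Method (TPower) for sparse PCA. Their loss is the gap between the optimal and the attained explained variance, and their bound on it contains a noise term that does not decrease with depth. We determine how far depth can reduce this loss when the data are read through matrix–vector products.

We study one component of a Gaussian single-spike model with spike strength $\theta$, dimension $d$ and $N$ samples. The sparsity budget $r$ is much larger than the true sparsity, $d/r\to\infty$, and $2r\log(d/r)/N\to\beta\in(0,\infty)$. For fixed $T$, consider any solver that makes $T$ adaptive rounds of $o(N)$ products with the data matrix and its transpose. Even if it knows the spike, its explained variance is asymptotically at most the root $\mu_T>\mu_0:=1+\theta$ of
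$$\mu-\mu_0-T\big(1-(\mu_0/\mu)^{1/T}\big)=\beta .$$
Given an accurate warm start, a two-head ReLU Transformer with $T$ attention layers attains $\mu_T$. The least limiting loss in this class is therefore exactly $\mu_\infty-\mu_T=\Theta(1/T)$, however large the fixed eigengap. From the same start, TPower with any fixed number of iterations does not exceed the one-layer value $\mu_1$. Finally, for $\theta>0$, solvers that attain $\mu_T$ estimate the spike strictly worse as $T$ grows.

## 1 Introduction

A common way to understand what a Transformer can compute is to let its layers emulate an iterative algorithm [2, 14]. The network then inherits the guarantees of that algorithm. Such a construction does not tell us whether the same layers could have been used better.

Liu, Chen and Wen [16] carry out this program for Sparse Principal Component Analysis (SPCA), with TPower [18] as the template. They train and evaluate with an unsupervised loss: the largest variance explained by an $r$-sparse unit vector, minus the variance explained by the output. Part of their risk bound decays geometrically with the number of iterations. The noise terms do not decay, and are treated as irreducible. Yet an exact SPCA solver has zero loss on every input, so this part of the loss is a cost of limited computation. We ask how much of it $T$ attention layers can remove.

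**Our Contributions.** We answer this question for one component of the Gaussian single-spike model. The budget $r$ is much larger than the true sparsity, $d/r\to\infty$, and $N\asymp r\log(d/r)$. The depth is fixed as the dimensions grow.

- **A Lower Bound for Every Depth:** No solver with $T$ rounds of $o(N)$ matrix–vector products explains more variance than an explicit constant $\mu_T$ in the limit. The bound needs no complexity assumption. It covers Transformers with read-only sample tokens and $o(N)$ head–token pairs per layer, whatever their weights, activations and MLP sizes.
- **A Matching Transformer:** From an accurate warm start, a polynomial-size ReLU Transformer with $T$ attention layers attains $\mu_T$. The optimal limiting loss in our class is thus known for each $T$, and it is of order $1/T$.
- **Suboptimality of TPower:** From the same start, any fixed number of TPower iterations is no better than one optimally used attention layer.
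- **Loss versus Recovery:** For a nonzero spike, all solvers in our class that attain $\mu_T$ have the same limiting overlap with it. This overlap strictly decreases in $T$.

The lower bound does not cover Transformers that update all sample tokens by unrestricted self-attention or MLPs.

### 1.1 Related Works

**SPCA Algorithms.** Yuan and Zhang [18] prove local recovery guarantees for TPower. Kumar et al. [15] prove global guarantees for a restarted version with an enlarged sparsity budget. These results bound the distance to the population eigenvector, whereas we study the empirical objective. Greedy forward selection for that objective is classical [9].

**Extreme Submatrices.** Extreme eigenvalues of principal minors of Wishart matrices are studied in [7, 11]. Without a spike, our upper bound on the unconstrained-computation optimum is the restricted isometry bound of [4], in the scaling considered in [1]. These works do not limit the number of rounds.

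The closest algorithmic work concerns the largest average submatrix. Gamarnik and Li [13] show that an alternating search is beaten by an incremental procedure that draws each new index from a fresh pool. We borrow their device of fresh pools, and our result on TPower is an analogue of their comparison. Bhamidi, Gamarnik and Gong [3] prove that procedure optimal among online algorithms. Our solvers need not be online: they may make dense queries and choose the whole support at the end.

**Query Lower Bounds.** Matrix–vector lower bounds for dense eigenvalue problems appear in [6, 17], and optimal estimation errors of first-order methods in [8]. Feige et al. [12] bound the clique size attainable with few rounds of edge probes. We use the Gaussian conditioning technique familiar from [5, 6]. Our addition is to charge all rounds to a single union bound over supports and to solve the resulting variational problem exactly. We know of no earlier sharp tradeoff between rounds and the SPCA objective.

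## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|x\|_0$ for the number of nonzero entries of $x$. The $i$-th row of $X$ is $X_i$, and $X_S$ consists of the rows indexed by $S$. Limits of random quantities are in probability, and $o_P(1)$ refers to the norm. "With high probability" means with probability tending to one.

### 2.2 Transformer Architecture

Our construction uses the ReLU layers of [2, 16]. For $H\in\mathbb R^{D\times N}$ and $\sigma(u)=\max\{u,0\}$,
$$\mathrm{Attn}(H)=H+\frac1N\sum_{j=1}^M(\mathbf V_jH)\,\sigma\big((\mathbf Q_jH)^\top(\mathbf K_jH)\big),\qquad \mathrm{MLP}(H)=H+\mathbf W_2\,\sigma(\mathbf W_1H).$$
The output is a linear readout, followed by hard thresholding to $r$ entries and normalization.

### 2.3 SPCA and TPower

For data $X\in\mathbb R^{d\times N}$, let $A=XX^\top/N$. The SPCA optimum and the loss of an $r$-sparse unit vector $\hat x$ are
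$$\Phi_r(A)=\max_{\|x\|=1,\ \|x\|_0\le r}x^\top Ax,\qquad \ell(\hat x)=\Phi_r(A)-\hat x^\top A\hat x .$$
This is the loss of [16] for one component. TPower iterates
$$x_{t+1}=\mathrm{Trunc}_r(Ax_t)/\|\mathrm{Trunc}_r(Ax_t)\|,$$
where $\mathrm{Trunc}_r$ keeps the $r$ entries of largest magnitude.

## 3 Transformers with Matrix–Vector Access

**Definition 3.1.** A *$(T,m)$-solver* runs for $T$ rounds. In each round it first chooses at most $m$ vectors $u\in\mathbb R^d$ and observes the products $X^\top u$. It then chooses at most $m$ vectors $y\in\mathbb R^N$ and observes the products $Xy$. At the end it outputs an $r$-sparse unit vector. Every choice may be an arbitrary measurable function of earlier observations, the model parameters and independent randomness.

Two families of solvers motivate this definition.

1. *Cross-attention Transformers.* Suppose $n_w$ working tokens, initialized independently of $X$, attend to read-only sample tokens in $T$ layers with $M$ heads each. For one head and one working token $h$, the scores are $X^\top(\mathbf Q^\top\mathbf Kh)$. The head returns $\mathbf VXy$, where $y$ is the ReLU, softmax or any other function of the scores. The network is therefore a $(T,Mn_w)$-solver, whatever it computes among its working tokens.
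2. *Power-type methods.* TPower with $\tau$ iterations is a $(\tau,1)$-solver. The network of [16] is designed to reproduce it: after forming $A$, it uses $A$ only to multiply the current iterate.

**Remark 1.** Some restriction on $m$ is necessary. With $m=N$, one round reveals all of $X$.

Our matching solver is Algorithm 1. Unlike TPower, it commits only part of the sparsity budget in each round. Its parameters are given in Appendix A.3.

> **Algorithm 1: Block Growth**
>
> **Input:** data $X$ and a start $x_0$.
> **Parameters:** disjoint pools $I_1,\dots,I_T\subset\{1,\dots,d\}$, block sizes $r_t$ and weights $a_t,b_t$.
>
> For $t=1,\dots,T$:
> 1. Let $S_t$ index the $r_t$ largest entries of $Ax_{t-1}$ within $I_t$.
> 2. Set $x_t=a_tx_{t-1}+b_t\,r_t^{-1/2}\mathbf 1_{S_t}$.
>
> **Output:** $x_T/\|x_T\|$.

## 4 Theoretical Results

Fix $\theta\ge0$ and $\beta\in(0,\infty)$. The columns of $X$ are independent $\mathcal N(0,\Sigma)$ vectors, where $\Sigma=I+\theta vv^\top$ and $v$ is an $\bar r$-sparse unit vector. All results hold along any sequence of instances with
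$$\frac{\bar r}{r}\to0,\qquad \frac dr\to\infty,\qquad \frac{2r\log(d/r)}{N}\to\beta. \tag{1}$$
An *accurate warm start* is a deterministic $\bar r$-sparse unit vector $x_0$ with $\langle x_0,v\rangle\to1$.

Put $\mu_0=1+\theta$. For $\mu\ge\mu_0$, define
$$F_T(\mu)=\mu-\mu_0-T\big(1-(\mu_0/\mu)^{1/T}\big),\qquad F_\infty(\mu)=\mu-\mu_0-\log(\mu/\mu_0).$$
Each of these functions increases strictly from $0$ to $\infty$. Let $\mu_T$ and $\mu_\infty$ solve $F_T(\mu_T)=F_\infty(\mu_\infty)=\beta$, and let $\omega_T=(\mu_0/\mu_T)^{1/T}$.

### 4.1 The Depth–Loss Tradeoff

**Theorem 4.1 (Depth lower bound).** *Assume (1), fix $T\ge1$ and $\varepsilon>0$, and let $m=o(N)$. There is $c>0$ such that, for all large $N$, every $(T,m)$-solver satisfies*
$$\mathbb P\big(\hat x^\top A\hat x>\mu_T+\varepsilon\big)\le e^{-cN}.$$
*The solver may know $v$ and $\theta$.*

**Proof sketch.** In each round, the solver learns how the unexplored feature directions correlate with a few sample-space directions. A well-chosen support makes these correlations unusually large. However, there are only $e^{(\beta/2+o(1))N}$ supports, and one support must serve all rounds. The normalized gains $\gamma_1,\dots,\gamma_T$ therefore satisfy $\sum_t\gamma_t^2\le\beta+o(1)$. The explained variance is bounded by a chain of $2\times2$ eigenvalue problems in these gains. The chain telescopes, and the AM–GM inequality produces $F_T$.

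**Theorem 4.2 (Matching Transformer).** *Assume (1) and fix $T\ge1$. There is a ReLU Transformer with $T$ two-head attention layers, $2T$ MLP layers of width $O(d^2)$, and embedding dimension $4d+1$ with the following properties. Its weights do not depend on $v$ or $x_0$, and it is a $(T,1)$-solver. Given $X$ and any accurate warm start, its output satisfies $\hat x^\top A\hat x\to\mu_T$.*

The network implements Algorithm 1. Its block sizes make the explained variance grow by the same factor in every round.

**Corollary 4.2.1 (Exact tradeoff).** *Under (1), $\Phi_r(A)\to\mu_\infty$. For fixed $T$ and $1\le m=o(N)$,*
$$\inf_{(T,m)\text{-solvers}}\mathbb E\,\ell(\hat x)\ \longrightarrow\ \mu_\infty-\mu_T .$$
*The limit is positive and strictly decreasing in $T$. Moreover,*
$$\lim_{T\to\infty}T(\mu_\infty-\mu_T)=\frac{\mu_\infty\log^2(\mu_\infty/\mu_0)}{2(\mu_\infty-1)}>0 .$$

In this class, a limiting loss of $\varepsilon$ thus takes $\Theta(1/\varepsilon)$ attention layers. A large eigengap changes the constant, but it does not give geometric decay.

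### 4.2 TPower and Recovery

**Theorem 4.3 (TPower stalls at the one-layer value).** *Assume (1) and run TPower from an accurate warm start. For every fixed $\tau$, $x_\tau^\top Ax_\tau$ converges to a constant that is at most $\mu_1$. These constants tend to $\mu_1$ as $\tau\to\infty$.*

**Proof sketch.** The first step spends the whole sparsity budget. Afterwards, each selected coordinate reinforces itself and gains a constant-factor margin over its typical competitors. Only $o(r)$ coordinates are exchanged, and the iteration reduces to a power method in two dimensions.

An accurate emulation of this iteration therefore keeps a limiting loss of at least $\mu_\infty-\mu_1$ at every fixed depth. The network of Theorem 4.2 does strictly better with two attention layers.

**Corollary 4.3.1 (Lower loss, worse recovery).** *Assume (1), $\theta>0$ and $m=o(N)$, and fix $T$. Any sequence of $(T,m)$-solvers with $\hat x^\top A\hat x\to\mu_T$ satisfies*
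$$\langle\hat x,v\rangle^2\to\frac{\mu_0-\omega_T}{\mu_T-\omega_T}.$$
*This limit strictly decreases in $T$, and it tends to $\theta/(\mu_\infty-1)$.*

The variance gained from extra depth comes from fitting noise. When the budget is oversized, driving the unsupervised loss to its optimum therefore moves the output away from the spike.

**Example 4.1.** For $\theta=\beta=1$, solving the equations above gives the following rounded limits.

| $T$ | 1 | 2 | 4 | $\infty$ |
|---|---|---|---|---|
| Explained variance | 3.41 | 3.48 | 3.53 | 3.58 |
| Loss | 0.17 | 0.10 | 0.05 | 0 |
| Squared overlap | 0.50 | 0.46 | 0.43 | 0.39 |

**Remark 2 (Relation to the assumptions of [16]).** Take $A^*=\theta vv^\top$ and $E=A-A^*$. The eigengap is $\theta$. By Fact A.1 and a union bound, the restricted norm of $E$ at sparsity $2r+\bar r$ is $O_\beta(1+\sqrt\theta)$ with high probability. For large fixed $\theta$, our instances thus satisfy the spike, noise, sparsity and initialization assumptions of [16]. The spectral bound $\Lambda$ used there must be of order $d/N$. This diverges under (1), although it may do so arbitrarily slowly.

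## 5 Conclusion

For the single-spike model in regime (1), we have determined the least SPCA loss attainable with $T$ rounds of $o(N)$ matrix–vector products. The loss does vanish with depth, but only at rate $1/T$. From an accurate warm start, a simple Transformer attains the optimum at every depth, while TPower stalls at the one-layer value. We leave open the cases of several components, $m$ proportional to $N$, and Transformers that freely update their sample tokens.

## A Theoretical Appendix

### A.1 Auxiliary Variables and Basic Lemmas

Write $X=\Sigma^{1/2}G$, where $G$ has independent standard Gaussian entries and $\Sigma^{1/2}=I+(\sqrt{\mu_0}-1)vv^\top$. Put $\lambda=\log(d/r)$. Under (1),
$$r\to\infty,\qquad r=o(N),\qquad N=o(d),\qquad \binom dr\le e^{r(\lambda+1)}=e^{(\beta/2+o(1))N}. \tag{2}$$

**Fact A.1** ([10, Theorem II.13]). *If $\Gamma$ is a $p\times q$ standard Gaussian matrix, then $\mathbb P(\|\Gamma\|>\sqrt p+\sqrt q+u)\le e^{-u^2/2}$ for $u\ge0$. If $p=o(q)$, then $\Gamma\Gamma^\top/q=I+o_P(1)$.*

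**Lemma A.2 (Largest Gaussian entries).** *Let $j\to\infty$, $n/j\to\infty$ and $c=\sqrt{2\log(n/j)}$. The vector of the $j$ largest among $n$ independent standard Gaussians is $c\mathbf 1+o_P(c\sqrt j)$. The same holds for the $j$ largest absolute values.*

*Proof.* Apply Fact A.1 and a union bound over at most $(en/j)^j$ subsets. This shows that every $j$ entries have norm at most $(1+o_P(1))c\sqrt j$.

For fixed $\varepsilon\in(0,1)$, the number of entries above $(1-\varepsilon)c$ is binomial with mean $j(n/j)^{2\varepsilon-\varepsilon^2-o(1)}$. It exceeds $j$ with high probability. The selected values $g_i$ therefore satisfy
$$\sum_i(g_i-c)^2=\sum_i g_i^2-2c\sum_i g_i+jc^2\le(2\varepsilon+o_P(1))jc^2.\qquad\square$$

**Lemma A.3 (Two-dimensional step).** *For $p,q>0$ and $\gamma\ge0$, let*
$$\nu(p,q,\gamma)=\max_{a,b\ge0,\ a^2+b^2=1}\big\{(a\sqrt p+b\gamma)^2+qb^2\big\}.$$
*Then $\nu$ is the unique solution in $[\max\{p,q\},\infty)$ of*
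$$\gamma^2=\frac{(\nu-p)(\nu-q)}{\nu}=\nu-p-q+\frac{pq}{\nu}. \tag{3}$$
*If $\gamma>0$, the maximizer is unique and satisfies $b/a=(\nu-p)/(\gamma\sqrt p)$.*

*Proof.* The maximum is the top eigenvalue of the nonnegative matrix $\begin{pmatrix}p&\gamma\sqrt p\\ \gamma\sqrt p&q+\gamma^2\end{pmatrix}$, so it is at least $\max\{p,q\}$. The characteristic equation is (3), whose right side is strictly increasing on the stated interval. The first row of the eigenvector equation gives $b/a$. $\square$

### A.2 Proof of Theorem 4.1

We condition on the solver's randomness, so that it is deterministic.

**Step 1. Enlarging the transcript.** Start with the zero subspaces $\mathcal U_0\subset\mathbb R^d$ and $\mathcal Y_0\subset\mathbb R^N$. In round $t\le T$, proceed as follows.

- Let $\mathcal U_t$ be spanned by $\mathcal U_{t-1}$, $v$ and the solver's vectors $u$. Reveal $G^\top$ on $\mathcal U_t$.
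- Let $\mathcal Y_t$ be spanned by $\mathcal Y_{t-1}$, $G^\top\mathcal U_t$ and the solver's vectors $y$. Reveal $G$ on $\mathcal Y_t$.

This determines all of the solver's observations, because $\Sigma^{1/2}u\in\mathrm{span}(u,v)$ and $Xy=\Sigma^{1/2}Gy$. At the end, put $\mathcal U_{T+1}=\mathcal U_T+\mathrm{span}(\hat x)$ and reveal $G^\top$ on it.

Let $P_t$ and $Q_t$ be the orthogonal projections onto $\mathcal U_t$ and $\mathcal Y_t$. In each round their ranks grow by at most $m+1$ and $2m+1$, respectively.

Suppose that at some moment the revealed information is $PG$ and $GQ$. Conditionally on the transcript, $(I-P)G(I-Q)$ is then a standard Gaussian matrix between the two orthogonal complements. This follows by induction. The next projection, say $P'$, is determined by the transcript. The only new information is the block $(P'-P)G(I-Q)$, which is conditionally independent of the remaining block $(I-P')G(I-Q)$. Enlarging $Q$ is symmetric.

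It follows that each of the matrices
$$C_t=(I-Q_{t-1})G^\top(P_t-P_{t-1})\quad(t\le T+1),\qquad B_t=(Q_t-Q_{t-1})G^\top(I-P_t)\quad(t\le T)$$
is standard Gaussian between the indicated subspaces, given the transcript just before it is revealed.

**Step 2. One budget for all rounds.** Fix $\delta>0$. By Fact A.1 and $m=o(N)$, except with probability $e^{-\Omega(N)}$,
$$\|C_t\|\le(1+\delta)\sqrt N\qquad\text{for all }t\le T+1. \tag{4}$$

Fix a set $S$ of $r$ coordinates. Let $\Gamma_{t,S}$ be the norm of $B_t$ restricted to $(I-P_t)\mathbb R^S$. This subspace has dimension at most $r$ and is known before $B_t$ is revealed. Put
$$\xi_{t,S}=\big(\Gamma_{t,S}-\sqrt r-\sqrt{2m+1}\big)_+ .$$
By Fact A.1, conditionally on the past, $\xi_{t,S}^2/2$ is stochastically dominated by a standard exponential variable. Iterated conditioning gives, for $\eta\in(0,1)$,
$$\mathbb E\exp\Big(\frac\eta2\sum_{t=1}^T\xi_{t,S}^2\Big)\le(1-\eta)^{-T}.$$
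Choose $\eta$ with $\eta(\beta+\delta)>\beta$. By Markov's inequality and (2), except with probability $e^{-\Omega(N)}$, we have $\sum_t\xi_{t,S}^2\le(\beta+\delta)N$ for all $S$ simultaneously. Since $r+m=o(N)$, for large $N$ this implies
$$\sum_{t=1}^T\Gamma_{t,S}^2\le(\beta+2\delta)N\qquad\text{for all }S. \tag{5}$$

**Step 3. Decomposing the output.** Choose $S$ containing the support of $\hat x$, and define
$$\gamma_t=\frac{\Gamma_{t,S}}{\sqrt N},\qquad \alpha_t=\|(P_t-P_{t-1})\hat x\|,\qquad R_t^2=\sum_{s=t+1}^{T+1}\alpha_s^2,\qquad a=|\langle\hat x,v\rangle|.$$
Then $R_0=1$, $R_t=\|(I-P_t)\hat x\|$ and $a\le\alpha_1$.

Let $w=\Sigma^{1/2}\hat x\in\mathcal U_{T+1}$, so that $X^\top\hat x=G^\top w$. The difference $w-\hat x$ is a multiple of $v\in\mathcal U_1$. Hence
$$\|P_1w\|^2=\alpha_1^2+\theta a^2,\qquad \|(P_t-P_{t-1})w\|=\alpha_t\ \ (t\ge2),\qquad \|B_tw\|=\|B_t\hat x\|\le\sqrt N\gamma_tR_t.$$
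Since $G^\top\mathcal U_t\subset\mathcal Y_t$ for $t\le T$, we have
$$(Q_t-Q_{t-1})G^\top w=C_tw+B_tw\quad(t\le T),\qquad (I-Q_T)G^\top w=C_{T+1}w .$$
These $T+1$ vectors are orthogonal and sum to $G^\top w$. On the event (4), we obtain
$$\hat x^\top A\hat x\le(1+\delta)^2\Psi,\qquad \Psi:=\Big(\sqrt{\alpha_1^2+\theta a^2}+\gamma_1R_1\Big)^2+\sum_{t=2}^T(\alpha_t+\gamma_tR_t)^2+R_T^2 . \tag{6}$$

**Step 4. Solving the variational problem.** Define
$$\nu_{T+1}=1,\qquad \nu_t=\nu(1,\nu_{t+1},\gamma_t)\quad(t=T,\dots,2),\qquad \nu_1=\nu(\mu_0,\nu_2,\gamma_1).$$
Since $R_{t-1}^2=\alpha_t^2+R_t^2$, backward induction gives
$$\sum_{s=t}^T(\alpha_s+\gamma_sR_s)^2+R_T^2\le\nu_tR_{t-1}^2\qquad(2\le t\le T+1).$$
Together with $a\le\alpha_1$, this yields
$$\Psi\le(\alpha_1\sqrt{\mu_0}+\gamma_1R_1)^2+\nu_2R_1^2\le\nu_1. \tag{7}$$
Summing (3) over the $T$ steps gives
$$\sum_{t=1}^T\gamma_t^2=\nu_1-\mu_0-T+\Big[\frac{\mu_0\nu_2}{\nu_1}+\sum_{t=2}^T\frac{\nu_{t+1}}{\nu_t}\Big]\ \ge\ F_T(\nu_1). \tag{8}$$
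The inequality is AM–GM, because the $T$ terms in brackets have product $\mu_0/\nu_1$.

We have $\nu_1\ge\mu_0$, so (5)–(8) give $\hat x^\top A\hat x\le(1+\delta)^2F_T^{-1}(\beta+2\delta)$. For small $\delta$, this is below $\mu_T+\varepsilon$. None of the probability bounds depends on the solver. $\square$

### A.3 Proof of Theorem 4.2

**Step 1. Choosing the parameters.** Let $p_t=\mu_0\omega_T^{-t}$ for $0\le t\le T$, so that $p_0=\mu_0$ and $p_T=\mu_T$. Define $\gamma_t>0$ by
$$\gamma_t^2=(p_t-p_{t-1})(1-1/p_t)=p_t-p_{t-1}-(1-\omega_T).$$
Then $\sum_t\gamma_t^2=F_T(\mu_T)=\beta$, and $\nu(p_{t-1},1,\gamma_t)=p_t$ by Lemma A.3. Let $(a_t,b_t)$ be the corresponding maximizer, and let
$$r_t=\lfloor(r-2\bar r)\gamma_t^2/\beta\rfloor.$$
Fix disjoint pools $I_t$ of size $\lfloor d/T\rfloor$.

**Step 2. Building the network.** Below $X$, append three blocks $x,h,c$ of $d$ rows each, and one marker row. All appended entries are zero, except that the first token has $x=x_0$ and marker $1$. The marker supplies the constants in the formulas below. The MLPs read only the appended rows, so they leave the other tokens unchanged. Stage $t$ has three layers.

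*Attention.* Use two heads with $\mathbf Q_{1,2}H=\pm X$ and $\mathbf K_{1,2}H=[x,0,\dots,0]$. Their values are $\pm X_{I_t}$, written to rows $I_t$ of block $h$. Since $\sigma(u)-\sigma(-u)=u$, the first token receives $h_{I_t}=(Ax)_{I_t}$. The other tokens receive zero.

*First MLP.* For $i\in I_t$, write
$$c_i=\sum_{j\in I_t}\Big[\sigma\big(d^3(h_j-h_i)\big)-\sigma\big(d^3(h_j-h_i)-1\big)\Big].$$
If $h_i$ is at distance at least $d^{-3}$ from every other entry of $h_{I_t}$, then $c_i$ counts the entries larger than $h_i$.

*Second MLP.* Put $\zeta_i=\sigma(r_t-c_i)-\sigma(r_t-1-c_i)\in[0,1]$ for $i\in I_t$, and $\zeta_i=0$ elsewhere. Add $(a_t-1)x+b_tr_t^{-1/2}\zeta$ to block $x$.

The readout is block $x$ of the first token. The network has the stated size, and it uses the data only through $T$ products $Ax$.

**Step 3. Tracking the explained variance.** Let $\Omega=\mathrm{supp}(v)\cup\mathrm{supp}(x_0)$, so that $|\Omega|\le2\bar r$. The rows outside $\Omega$ are independent standard Gaussian vectors, independent of $X_\Omega$. By Fact A.1,
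$$A_{\Omega\Omega}=\Sigma_{\Omega\Omega}+o_P(1). \tag{9}$$
Let $x_t$ be the content of block $x$ after stage $t$. It is supported on $\Omega\cup I_1\cup\dots\cup I_t$ and depends only on those rows of $X$. We show by induction that $\|x_t\|\to1$ and $x_t^\top Ax_t\to p_t$. The case $t=0$ follows from (9).

Condition on the rows in $\Omega\cup I_1\cup\dots\cup I_{t-1}$, and let $y=X^\top x_{t-1}/\|X^\top x_{t-1}\|$. For $i\in I_t\setminus\Omega$, the variables $g_i=\langle X_i,y\rangle$ are independent standard Gaussians. Moreover, $h_i=g_i\|X^\top x_{t-1}\|/N$, and this scale factor is of order $N^{-1/2}$.

The probability that some such $h_i$ lies within $d^{-3}$ of another entry of $h_{I_t}$ is therefore $O(\sqrt N/d)=o(1)$. Outside this event, the restriction of $\zeta$ to $I_t\setminus\Omega$ is the indicator of a set $S$. This set indexes the $|S|$ largest $g_i$, and $r_t-|\Omega|\le|S|\le r_t$.

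Put $z=r_t^{-1/2}\mathbf 1_S$. The rest of $r_t^{-1/2}\zeta$ is supported on $\Omega$ and has norm $o(1)$. By (9), it does not affect either limit. Lemma A.2 gives
$$\langle X^\top z,y\rangle=(1+o_P(1))\sqrt{2r_t\lambda}=(\gamma_t+o_P(1))\sqrt N .$$
The set $S$ depends on the new rows only through the $g_i$. Hence the component of $X^\top z$ orthogonal to $y$ is conditionally Gaussian with covariance $(|S|/r_t)(I-yy^\top)$. Its squared norm is $(1+o_P(1))N$. Since $z$ and $x_{t-1}$ have disjoint supports,
$$\|x_t\|^2\to a_t^2+b_t^2=1,\qquad x_t^\top Ax_t\to(a_t\sqrt{p_{t-1}}+b_t\gamma_t)^2+b_t^2=p_t .$$
Finally, with high probability $\|x_T\|_0\le2\bar r+\sum_tr_t\le r$. The post-processing then only normalizes $x_T$. $\square$

### A.4 Proof of Corollary 4.2.1

**Step 1. The sequence $\mu_T$.** For $u>0$, the quantity $T(1-e^{-u/T})$ increases strictly to $u$ as $T$ grows. Hence $F_T(\mu)$ decreases strictly to $F_\infty(\mu)$ for $\mu>\mu_0$, and $\mu_T$ increases strictly to $\mu_\infty$. With $u_T=\log(\mu_T/\mu_0)$,
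$$F_\infty(\mu_\infty)-F_\infty(\mu_T)=F_T(\mu_T)-F_\infty(\mu_T)=u_T-T(1-e^{-u_T/T})=\frac{u_T^2}{2T}+O(T^{-2}).$$
Since $F_\infty'(\mu)=1-1/\mu$, the mean value theorem gives the stated limit of $T(\mu_\infty-\mu_T)$.

**Step 2. The optimum.** Apply Theorem 4.2 with $x_0=v$ and large $T$. For each $\varepsilon>0$, it gives $\Phi_r(A)\ge\mu_\infty-\varepsilon$ with high probability.

For the converse, fix $\mu>\mu_\infty$ and condition on $g=G^\top v$. Let $\tilde\mu=\mu_0\|g\|^2/N$. Since $\tilde\mu\to\mu_0$, we may assume $\tilde\mu<\mu$. Write a fixed unit vector as $x=av+bz$, where $z$ is a unit vector orthogonal to $v$. Then
$$X^\top x=a\sqrt{\mu_0}\,g+bG^\top z,$$
and $G^\top z$ is standard Gaussian and independent of $g$.

If $b=0$, then $x^\top Ax=\tilde\mu<\mu$. Otherwise, put $\eta=(1-\tilde\mu/\mu)/b^2$. The Gaussian moment generating function gives
$$\mathbb E\big[e^{\eta\|X^\top x\|^2/2}\mid g\big]=(\mu/\tilde\mu)^{N/2}e^{\eta a^2\mu N/2}.$$
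By Markov's inequality,
$$\mathbb P(x^\top Ax\ge\mu\mid g)\le\exp\Big(-\frac N2\big[\mu-\tilde\mu-\log(\mu/\tilde\mu)\big]\Big).$$
The bracket tends to $F_\infty(\mu)>\beta$.

Take an $\varepsilon$-net of the unit sphere on each support of size $r$. By (2), the nets have at most $\binom dr(3/\varepsilon)^r\le e^{(\beta/2+o(1))N}$ points in total. With high probability, all net points have $x^\top Ax<\mu$, and then $\Phi_r(A)\le\mu/(1-\varepsilon)^2$. Thus $\Phi_r(A)\to\mu_\infty$.

**Step 3. Expectations.** The function $\sqrt{\Phi_r(A)}$ is $\sqrt{\mu_0/N}$-Lipschitz in $G$ and has bounded median. By Gaussian concentration, $\Phi_r(A)$ is uniformly integrable. Since $0\le\hat x^\top A\hat x\le\Phi_r(A)$, Theorems 4.1 and 4.2 give the limit of the optimal expected loss. $\square$

### A.5 Proof of Theorem 4.3

Let $W=X/\sqrt N$, so that $A=WW^\top$. Let $\Omega$ be as in Appendix A.3. Corollary 4.2.1, applied with budget $3r$, gives $\Phi_{3r}(A)=O_P(1)$.

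**Step 1. A two-dimensional structure.** Let $y_0=X^\top x_0/\|X^\top x_0\|$. For $i\notin\Omega$, the variables $g_i=\langle X_i,y_0\rangle$ are independent standard Gaussians. Let $S$ index the $r$ largest $|g_i|$, and let $z$ equal $r^{-1/2}\mathrm{sign}(g_i)$ on $S$ and zero elsewhere. Put
$$\widetilde W=W_S(I-y_0y_0^\top),\qquad y_1=\widetilde W^\top z_S/\|\widetilde W^\top z_S\| .$$
Given $X_\Omega$ and $g$, the matrix $\sqrt N\,\widetilde W$ is standard Gaussian on $y_0^\perp$. Hence $\widetilde W\widetilde W^\top=I+o_P(1)$, and $y_1$ is uniform on the unit sphere of $y_0^\perp$. In particular, the conditional mean of $\|W_\Omega y_1\|^2$ is at most $\mathrm{Tr}(A_{\Omega\Omega})/(N-1)=o_P(1)$.

Combining these facts with (9) and Lemma A.2, we obtain, up to $o_P(1)$ errors,
$$W^\top v=\sqrt{\mu_0}\,y_0,\quad W^\top z=\sqrt\beta\,y_0+y_1,\quad (Wy_0)_{\Omega\cup S}=\sqrt{\mu_0}\,v+\sqrt\beta\,z,\quad (Wy_1)_{\Omega\cup S}=z. \tag{10}$$
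Here and below, restricted vectors are padded with zeros.

**Step 2. The remaining coordinates.** For $i\notin\Omega\cup S$, put $g_i'=\langle X_i,y_1\rangle$. Given $X_\Omega$, $g$ and $X_S$, these are independent standard Gaussians. For $i\in S$, let $g_i'$ be fresh independent standard Gaussians. The pairs $(g_i,g_i')$, $i\notin\Omega$, are then independent $\mathcal N(0,I_2)$ vectors.

Apply Fact A.1 to each set of $j\le r$ pairs, with $u^2=2j\log(ed/j)+2r$. The total failure probability is at most $re^{-r}$. Since $j\log(ed/j)\le j\lambda+r$, we get
$$\|W_Jy\|\le\big(\sqrt{\beta|J|/r}+o_P(1)\big)\|y\| . \tag{11}$$
This holds uniformly over $y\in\mathrm{span}(y_0,y_1)$ and over sets $J$ disjoint from $\Omega\cup S$ with $|J|\le r$.

**Step 3. Following the iterates.** Let $(c_t,s_t)$ be the normalized power iterates, started at $(1,0)$, of
$$\mathsf M=\begin{pmatrix}\mu_0&\sqrt{\mu_0\beta}\\ \sqrt{\mu_0\beta}&1+\beta\end{pmatrix}.$$
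We claim that $x_t=c_tv+s_tz+o_P(1)$ for each fixed $t$. This holds for $t=0$.

Assume the claim for $t$. Put $h=Ax_t$, $p=c_t\sqrt{\mu_0}+s_t\sqrt\beta$ and $q=p\sqrt\beta+s_t$. The error $x_t-c_tv-s_tz$ is $3r$-sparse. Since $\Phi_{3r}(A)=O_P(1)$, its contribution to $h$ is uniformly $o_P(1)$ on sets of at most $3r$ coordinates. By (10) and (11),
$$h_{\Omega\cup S}=p\sqrt{\mu_0}\,v+qz+o_P(1),\qquad \|h_J\|\le\sqrt{\beta(p^2+s_t^2)|J|/r}+o_P(1), \tag{12}$$
uniformly over the sets $J$ of Step 2.

Let $F$ be the set kept by $\mathrm{Trunc}_r(h)$. Put $J=F\setminus(\Omega\cup S)$ and $J'=S\setminus F$. Since $|F|=|S|$, we have $|J|\le|J'|\le|J|+|\Omega|$. We show that $|J|=o_P(r)$.

If $t=0$, then $h$ is proportional to $Wy_0$, so $J$ is empty. If $t\ge1$, then $s_t>0$ and $p\ge s_t\sqrt\beta$. These give the margin
$$q^2-\beta(p^2+s_t^2)=2ps_t\sqrt\beta+(1-\beta)s_t^2\ge(1+\beta)s_t^2>0 .$$
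Every entry of $h$ on $J$ is at least as large in magnitude as every entry on $J'$. Comparing $J$ with a subset of $J'$ of equal size gives $\|h_J\|\ge q\sqrt{|J|/r}-o_P(1)$. With (12) and the margin, this forces $|J|=o_P(r)$.

It follows from (12) that $h_J$ and $h_{J'}$ are both $o_P(1)$. Also $\|h_{\Omega\setminus F}\|^2\le|\Omega|\,\|h_F\|^2/r=o_P(1)$. Therefore
$$\mathrm{Trunc}_r(h)=p\sqrt{\mu_0}\,v+qz+o_P(1).$$
Since $(p\sqrt{\mu_0},q)^\top=\mathsf M(c_t,s_t)^\top$ and $v,z$ are orthonormal, the claim holds for $t+1$.

By (10), $x_t^\top Ax_t\to(c_t,s_t)\mathsf M(c_t,s_t)^\top$. The top eigenvalue of $\mathsf M$ is $\nu(\mu_0,1,\sqrt\beta)$, which equals $\mu_1$ by (3). The limits are thus at most $\mu_1$. They tend to $\mu_1$ because $\mathsf M$ has positive entries. $\square$

### A.6 Proof of Corollary 4.3.1

Consider nonnegative $(\alpha,a,\gamma)$ with $\sum_t\alpha_t^2=1$, $a\le\alpha_1$ and $\sum_t\gamma_t^2\le\beta$, and suppose that $\Psi=\mu_T$. Then (7) and (8) are equalities, and $\nu_1=\mu_T$.

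Equality in AM–GM gives $\mu_0\nu_2/\nu_1=\omega_T$. By (3),
$$\gamma_1^2=(\mu_T-\mu_0)(1-\omega_T/\mu_0)>0.$$
Since $\theta>0$, equality in (7) forces $a=\alpha_1$. It also makes $(\alpha_1,R_1)$ the maximizer in Lemma A.3. Hence
$$\frac{1-a^2}{a^2}=\frac{(\mu_T-\mu_0)^2}{\mu_0\gamma_1^2}=\frac{\mu_T-\mu_0}{\mu_0-\omega_T},$$
which gives $a^2=(\mu_0-\omega_T)/(\mu_T-\omega_T)$.

By compactness and continuity, as $\delta\to0$, all points with $\sum_t\gamma_t^2\le\beta+2\delta$ and $(1+\delta)^2\Psi\ge\mu_T-\delta$ have $a^2$ uniformly close to this value. By (5) and (6), a solver with $\hat x^\top A\hat x\to\mu_T$ produces such a point with high probability. This proves the limit of the overlap.

It remains to prove monotonicity. The number $\omega_T\in(0,1)$ solves
$$\mu_0(\omega^{-T}-1)-T(1-\omega)=\beta .$$
The left side decreases in $\omega$. Replacing $T$ by $T+1$ increases it by $(1-\omega)(\mu_0\omega^{-T-1}-1)>0$. Thus $\omega_T$ strictly increases in $T$, as does $\mu_T$. The ratio $(\mu_0-\omega)/(\mu-\omega)$ strictly decreases in both $\omega$ and $\mu$ when $\mu>\mu_0>\omega$. Finally, $\omega_T\to1$ and $\mu_T\to\mu_\infty$, so the overlap tends to $\theta/(\mu_\infty-1)$. $\square$
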